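# Predictive Linear-Gaussian Models with Bounded Parameters: Exact Dimension Thresholds and the Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudary & Singh (2008) proved that every linear dynamical system with $n$-dimensional state has an equivalent $n$-dimensional variance-adjusted predictive linear-Gaussian model (PLG). We determine when the PLG's parameters can also be kept small. Let the system's observation matrix have rank $r\ge1$, and let its eigenvalues have modulus at most $\rho\ge1$. Without actions, the PLG's linear trend admits a bound uniform over these systems exactly when a dimension $s\ge n+r-1$ is allowed. For each such $s\le n^2$, the best bound is $\exp\Theta(n^2/s+n\log\rho)$, whatever the number of observations. With vector-valued actions and the PLG's causality rule, the threshold is $rn-r(r-1)/2$, and the best bound at that dimension is $\exp\Theta(n+n\log\rho)$. For rational input, the constructions take polynomial time.

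## 1 Introduction

A linear dynamical system (LDS) explains a sequence of observations by a latent state. The predictive linear-Gaussian model (PLG) instead tracks the distribution of a few future observations. It was introduced for scalar observations by Rudary, Singh, & Wingate (2005). Rudary & Singh (2008) extended it to vectors and showed that $n$ observational elements suffice to represent any LDS with $n$-dimensional state.

That theorem does not limit the magnitude of the resulting parameters, although they multiply every error in the state. For scalar observations, the trend of the $n$-dimensional PLG is a companion matrix, so the eigenvalues control it. For vector observations they do not. Suppose that a two-dimensional state is seen directly through unit noise, and that its transition matrix is $\left(\begin{smallmatrix}0&\theta\\0&0\end{smallmatrix}\right)$. Both eigenvalues are zero, yet the two-dimensional PLG has $\theta$ as a parameter. A PLG that tracks one more element needs only zeros and ones in its trend.

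Here, we strengthen the equivalence theorem to control both the dimension and the parameters. We find the exact dimension at which a uniform bound on the trend becomes possible, with and without actions. Without actions, we also find the optimal bound at every larger dimension up to $n^2$, to within an absolute constant in the exponent. Neither the number of observations nor the conditioning of the system enters this bound.

## 2 The Size of a PLG

This section recalls the model, reduces the construction of a PLG to linear algebra, and states our results. Vector norms are Euclidean, and the norm of a polynomial is that of its coefficient vector.

### 2.1 The Variance-Adjusted PLG

**Skylines** At time $t$ there is an action $u_t$ and an observation $Y_t\in\mathbb R^m$, and $h_t$ is the history through time $t$. The *box* $(j,a)$, in column $j$ at *level* $a\ge0$, stands for the element $Y^j_{t+1+a}$. A *skyline* $\nu=(\nu_1,\dots,\nu_m)$ consists of the boxes with $a<\nu_j$. Their number $|\nu|$ is the dimension of the PLG, and $Z_t$ is the vector of the corresponding elements. The *top* of a nonempty column $j$ is the box $(j,\nu_j-1)$.

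**Dynamics and State Update** With $\tau=\max_j\nu_j$, the dynamics are
$$Z_{t+1}=GZ_t+\sum_{i=1}^{\tau}\Gamma_iu_{t+i}+\eta_{t+1}.\tag{1}$$
Given $h_t$, the noise has mean zero, variance $\Sigma_\eta$, and $\mathrm{Cov}[Z_t,\eta_{t+1}]=C_\eta$. The state $(\mu_t,\Sigma_t)$ is the mean and variance of $Z_t$ given $h_t$, with future actions set to zero. The prediction of $Y_{t+1}$ is $\mathcal N(J\mu_t,V_t)$, where $V_t=J\Sigma_tJ^\top+\Sigma_{\rm adj}$. The update is
$$\begin{aligned}
\mu_{t+1}&=G\mu_t+Lu_{t+1}+f_tV_t^{\dagger}(y_{t+1}-J\mu_t),\\
\Sigma_{t+1}&=G\Sigma_tG^\top+GC_\eta+C_\eta^\top G^\top+\Sigma_\eta-f_tV_t^\dagger f_t^\top,
\end{aligned}\tag{2}$$
where $f_t=(G\Sigma_t+C_\eta^\top)J^\top$, $L=\sum_iG^{i-1}\Gamma_i$, and $\dagger$ is the pseudo-inverse.

Rudary & Singh (2008) impose two rules, and we keep both.

- *Copy rule.* If a box $(j,a)$ of $\nu$ is not a top, its row of $G$ is the unit vector of $(j,a+1)$. Its rows of $C_\eta^\top$, $\Sigma_\eta$ and every $\Gamma_i$ vanish.
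- *Causality rule.* The row of $\Gamma_i$ for the top of column $j$ vanishes when $i>\nu_j$.

**Definition 1.** *A PLG is* equivalent *to a system if its state, its predictions and the conditional mean of (1) are correct for that system after every history. Its* size *is the largest value of $\sqrt{1+\|g\|^2}$ over the rows $g$ of $G$.*

### 2.2 From a Skyline to a PLG

**The LDS Model** An LDS has $X_1\sim\mathcal N(x_1^-,P_1^-)$ and
$$X_{t+1}=AX_t+Bu_t+\omega_{t+1},\qquad Y_t=HX_t+\varepsilon_t,$$
with $X_t\in\mathbb R^n$ and independent centered Gaussian noises of variances $Q$ and $R$. Write $H_j$ for the $j$th row of $H$. The *row of the box* $(j,a)$ is $H_jA^a$, and $M$ is the matrix whose rows are those of the boxes of $\nu$.

The following lemma is the state mapping of Rudary & Singh (2008), stated for an arbitrary skyline.

**Lemma 1.** *Suppose that $GM=MA$ and $JM=H$, that $G$ has the unit rows required by the copy rule, and that $J$ is supported on level $0$. Then $G$ and $J$ belong to an equivalent PLG obeying the copy rule. The causality rule also holds if the row of $G$ for the top of each column $j$ is supported on levels at most $\nu_j$.*

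*Proof.* Let row $(j,a)$ of $D_i$ be $H_jA^{a-i}B$ if $a\ge i$, and zero otherwise. Then
$$Z_t=MX_{t+1}+\sum_{i\ge1}D_iu_{t+i}+E_t,$$
where $E_t$ is a fixed linear function of $\varepsilon_{t+1},\varepsilon_{t+2},\dots$ and $\omega_{t+2},\omega_{t+3},\dots$. Let $\Phi=\mathrm{Var}[E_t]$. Equation (1) holds with
$$\Gamma_i=D_{i-1}-GD_i,\qquad \eta_{t+1}=M\omega_{t+2}+E_{t+1}-GE_t.\tag{3}$$
The sum defining $L$ telescopes to $D_0=MB$. The copy rule holds because element $(j,a)$ of $Z_{t+1}$ is the same variable as element $(j,a+1)$ of $Z_t$. The claim about causality follows from (3), since $D_i$ vanishes below level $i$.

Take $\Sigma_\eta=\mathrm{Var}[\eta_{t+1}]$, $C_\eta=\mathrm{Cov}[E_t,\eta_{t+1}]$ and $\Sigma_{\rm adj}=R-J\Phi J^\top$. The vector $JE_t$ depends only on $\varepsilon_{t+1}$, so it is independent of $\eta_{t+1}+GE_t=M\omega_{t+2}+E_{t+1}$. This independence, and the variance of the latter vector, give
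$$(C_\eta^\top+G\Phi)J^\top=0,\qquad G\Phi G^\top+GC_\eta+C_\eta^\top G^\top+\Sigma_\eta=MQM^\top+\Phi.\tag{4}$$
If $X_{t+1}|h_t\sim\mathcal N(x,P)$, the correct state is $\mu_t=Mx$ and $\Sigma_t=MPM^\top+\Phi$. We initialize the PLG in this way. For such a state, $J\mu_t=Hx$, $V_t=HPH^\top+R$ and $f_t=MAPH^\top$. By (4), the update (2) is then the image of the Kalman recursion for $(x,P)$. Induction on $t$ completes the proof. ∎

In this construction, $G$ and $J$ control the other parameters. Let $\ell$ bound the $\ell_1$ norms of their rows. We have $\eta_1=Z_1-GZ_0$ under zero actions, and $\Sigma_{\rm adj}=\mathrm{Var}[Y_1]-J\Sigma_0J^\top$. Hence the entries of $\Sigma_0,C_\eta,\Sigma_\eta,\Sigma_{\rm adj}$ are at most $(1+\ell)^2$ times the largest variance of an element of $Y_1,\dots,Y_{\tau+1}$. Likewise, (3) bounds $\Gamma_i$ in terms of the impulse response.

### 2.3 Dimension versus Size

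Fix $n$, $m$, an integer $1\le r\le\min(m,n)$, and $\rho\ge1$. Consider all LDSs with these dimensions in which $H$ has rank $r$ and $A$ has spectral radius at most $\rho$.

Let $S(s)$ be the infimum of those $\kappa$ for which every such LDS without actions has an equivalent PLG of dimension at most $s$ and size at most $\kappa$. It is infinite if no $\kappa$ works. Define $S_{\rm act}(s)$ in the same way for systems with actions of any dimension.

**Theorem 1.** *If $s<n+r-1$, then $S(s)=\infty$. If $n+r-1\le s\le n^2$, then*
$$\rho^{n/2}\exp\frac{n^2}{2s+1}\;\le\;S(s)\;\le\;\rho^{2n}\exp\frac{78\,n^2}{s}.$$

**Theorem 2.** *Let $s^*=rn-r(r-1)/2$. If $s<s^*$, then $S_{\rm act}(s)=\infty$. Moreover,*
$$\rho^{n/2}e^{n/3}\;\le\;S_{\rm act}(s^*)\;\le\;\rho^{2n}e^{12n}.$$

The PLGs that give the upper bounds have all entries of $J$ in $[-2,2]$, and they need no variance adjustment when $r=m$. For rational $A$, $H$ and $\rho$, their skylines and the matrices $G$ and $J$ can be computed in polynomial time.

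For example, take $\rho=1$ and no actions. Then $r-1$ extra elements reduce the worst-case size from infinite to $e^{\Theta(n)}$, and order $n^2$ elements are necessary and sufficient to reduce it to a constant.

## 3 Selecting the Skyline

We break the construction into two parts. A local search first finds a skyline from which the next $2n+1$ steps can all be predicted with controlled coefficients. We then enlarge skylines of this kind to obtain the upper bounds.

### 3.1 The Search

In this subsection, $A$ has spectral radius at most $1$, and we are given rows $H_1,\dots,H_r$, not all zero, with $r\le n$. Let $\mathcal R$ be the span of all the rows $H_jA^a$, and let $n_0=\dim\mathcal R$. The characteristic polynomial $\chi$ of $A$ satisfies $\|\chi\|\le2^n$.

**Trajectories** The arrays $y(j,a)=H_jA^ax$, for $x\in\mathbb R^n$, form a space $\mathcal B$ of dimension $n_0$. It is closed under the shift $(\sigma y)(j,a)=y(j,a+1)$. By the Cayley–Hamilton theorem,
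$$p_j(z)=\chi(z)\sum_{a\ge0}y(j,a)z^{-a-1}$$
is a polynomial of degree less than $n$. We call $p=(p_1,\dots,p_r)$ the *numerator* of $y$, and give $\mathcal B$ the norm $\|y\|=\|p\|$. The numerator of $\sigma y$ is $zp-\chi\,y(\cdot,0)$.

The coefficient of $z^{-n-a}$ in $1/\chi$ has modulus at most $\binom{n+a-1}{a}\le2^{n+a-1}$. Therefore
$$|y(j,a)|\le2^{n+a}\|y\|.\tag{5}$$

**Volumes** Let $v(\nu)$ be the product of the $\min(|\nu|,n_0)$ largest singular values of the restriction map $\mathcal B\to\mathbb R^\nu$, with $v(0)=1$. When $v(\nu)>0$, put
$$v_j^\pm=v(\nu\pm e_j)/v(\nu),$$
where $v_j^-$ is defined for nonempty columns only. The rank-one update formulas for Gram determinants identify these ratios.

- If $|\nu|\ge n_0$, then $v_j^+=\sqrt{1+\|g_j\|^2}$, where $g_j$ is the shortest vector with $g_jM=H_jA^{\nu_j}$.
- If $|\nu|>n_0$, then $v_j^-$ is the norm of the coordinate functional of the top of column $j$ on the space $\{c:cM=0\}$.
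- If $|\nu|<n_0$, then $v_j^+$ is the norm of the functional $y\mapsto y(j,\nu_j)$ on the trajectories that vanish on $\nu$.
- If $|\nu|\le n_0$, then $v_j^-=\|y^j\|$, where $y^j$ is the shortest trajectory that equals $1$ at the top of column $j$ and $0$ elsewhere on $\nu$.

**A Drift Inequality** The search rests on the fact that no space of polynomials of bounded degree is nearly invariant under multiplication by $z$.

**Lemma 2.** *Let $U$ be a $d$-dimensional space of polynomial vectors of degree less than $n$. Let $\lambda_j$ be linear functionals on $U$, and let $w_j$ be polynomial vectors of degree at most $n$. If $zp-\sum_j\lambda_j(p)w_j\in U$ for all $p\in U$, then*
$$\sum_j\|\lambda_j\|\,\|w_j\|\ge d/n.$$

*Proof.* Work among the polynomial vectors of degree at most $n$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $U$ and $zU$. Let $W$ multiply the coefficient of $z^a$ by $a-n/2$, so that $\|W\|=n/2$. Multiplication by $z$ is an isometry on $U$ that raises each exponent by one. Hence $\mathrm{tr}\,W(\Pi'-\Pi)=d$.

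Let $\varphi_1,\dots,\varphi_d$ be the principal angles between $U$ and $zU$, with principal vectors $\xi_i,\xi_i'$. Then $\Pi'-\Pi=\sum_i(\xi_i'\xi_i'^\top-\xi_i\xi_i^\top)$, and the $i$th term has trace norm $2\sin\varphi_i$. Thus $d\le n\sum_i\sin\varphi_i$.

The numbers $\sin\varphi_i$ are the singular values of the map $p\mapsto(I-\Pi)zp$ on $U$. This map equals $\sum_j\lambda_j(\cdot)(I-\Pi)w_j$, so its trace norm is at most $\sum_j\|\lambda_j\|\|w_j\|$. ∎

**Prices** Adding a box at level $a$ to a skyline of $k$ boxes will cost a factor $\alpha_a\beta_k$. Put $K=24^n$ and
$$\alpha_a=(2n+2)^{n-a}\frac{a!}{n!}\quad(0\le a\le n),\qquad
\beta_k=\begin{cases}\dfrac{1}{n(n+1)K}\dbinom{n_0-1}{k},&k<n_0,\\[2ex] 2^n\displaystyle\prod_{i=k+1}^{2n_0}\frac{i}{2(i-n_0)},&k\ge n_0,\end{cases}$$
where empty products equal $1$. Then $\alpha_a/\alpha_{a-1}=a/(2n+2)$ and $1=\alpha_n\le\alpha_a\le\alpha_0<6^n$. For $k\ge n_0$ we have $2^n\le\beta_k\le\beta_{n_0}\le4^n/2$. The *score* of $\nu\in\{0,\dots,n\}^r$ is
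$$v(\nu)\Big/\Big(\prod_{k<|\nu|}\beta_k\prod_j\prod_{a<\nu_j}\alpha_a\Big).$$

Let $\gamma=\sqrt{1+1/(2n)}$. The search starts at $\nu=0$. It adds or removes one box, staying in $\{0,\dots,n\}^r$, as long as this multiplies the score by more than $\gamma$. There are finitely many skylines, so it stops, and at that point $v(\nu)>0$.

**Lemma 3.** *The search stops with $|\nu|=n_0$. At that skyline, $\|g_j\|\le K$ for all $j$, and $\|y^j\|\le n^2K$ for all nonempty columns $j$.*

*Proof.* Let $k=|\nu|$. The stopping condition gives
$$v_j^+\le\gamma\,\alpha_{\nu_j}\beta_k,\qquad v_j^-\le\frac{\gamma}{\alpha_{\nu_j-1}\beta_{k-1}}.\tag{6}$$
The first inequality also holds when $\nu_j=n$. In that case $k\ge n_0$, and the Cayley–Hamilton theorem gives $v_j^+\le\|\chi\|\le\beta_k$. Multiplying the two inequalities and summing, we obtain for $k\ge1$
$$\sum_{j:\nu_j>0}v_j^+v_j^-\le\gamma^2\,\frac{k}{2n+2}\,\frac{\beta_k}{\beta_{k-1}}.\tag{7}$$

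*Suppose that $k=n_0+d$ with $d\ge1$.* Identify a vector indexed by boxes with a polynomial vector, by sending $(j,a)$ to $z^ae_j$. Let $U=\{c:cM=0\}$, which has dimension $d$. Its elements are the relations $\sum_jH_jc_j(A)=0$ supported on $\nu$.

For each nonempty column, let $\lambda_j$ be the coordinate of its top, and let $w_j=z^{\nu_j}e_j-g_j$. If $c\in U$, then $zc-\sum_j\lambda_j(c)w_j$ is again a relation supported on $\nu$. By Lemma 2, the left side of (7) is at least $d/n$. But $\beta_k/\beta_{k-1}\le2d/k$, so the right side is at most $\gamma^2d/(n+1)<d/n$. This is a contradiction.

*Suppose that $k=n_0-d$ with $d\ge1$.* Let $U$ consist of the numerators of the trajectories that vanish on $\nu$. It has dimension $d$. Put $\lambda_j(y)=y(j,\nu_j)$. Let $w_j$ be the numerator of $y^j$ if $\nu_j>0$, and let $w_j=\chi e_j$ if $\nu_j=0$.

If $y$ vanishes on $\nu$, then so does $\sigma y-\sum_{j:\nu_j>0}\lambda_j(y)y^j$. The numerator of this trajectory is $zp-\sum_j\lambda_j(y)w_j$. Lemma 2 therefore gives
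$$\frac dn\le\sum_{j:\nu_j>0}v_j^+v_j^-+\|\chi\|\sum_{j:\nu_j=0}v_j^+.$$
The first sum is empty if $k=0$. Otherwise $\beta_k/\beta_{k-1}=d/k$, and (7) bounds it by $\gamma^2d/(2n+2)$. By (6), the second term is at most $\gamma\,n\,2^n6^n\beta_k\le\gamma/(2n+2)$. The total is at most $\gamma^2d/(n+1)<d/n$, again a contradiction.

So $k=n_0$. Now (6) gives $v_j^+\le\gamma\,6^n4^n/2\le K$. Since $\alpha_{\nu_j-1}\ge(2n+2)/n$, it also gives $v_j^-\le n^2K$. ∎

**Proposition 1.** *Let $A$ have spectral radius at most $\rho\ge1$, and let $H_1,\dots,H_r$ be at most $n$ rows, not all zero. There is a skyline whose rows form a basis of $\mathcal R$, and in which every $H_jA^a$ with $a\le2n$ has coordinates of modulus at most $e^{11n}\rho^{2n}$.*

*Proof.* Passing from $A/\rho$ to $A$ multiplies these coordinates by at most $\rho^{2n}$, so we may assume $\rho=1$. Take the skyline of Lemma 3. For each of its boxes $b$, let $y^b$ be the trajectory that equals $1$ at $b$ and $0$ elsewhere on $\nu$. The coordinate of $H_jA^a$ at $b$ is $y^b(j,a)$.

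Comparing values on $\nu$ shows that, for $1\le a<\nu_j$,
$$y^{(j,a-1)}=\sigma y^{(j,a)}-\sum_{i:\nu_i>0}g_i(j,a)\,y^i.$$
Apply this repeatedly, starting at the top of a column. It expresses each $y^b$ as a combination of trajectories $\sigma^cy^i$ with $c<n$. The coefficients have total modulus at most $1+(n-1)nK\le n^2K$. For $a\le2n$, Lemma 3 and (5) now give
$$|y^b(j,a)|\le n^2K\cdot n^2K\cdot2^{4n}\le e^{11n}.\qquad∎$$

### 3.2 Proofs of the Upper Bounds

**Choosing Columns** Every finite list of rows contains a basis of its span in which all the listed rows have coordinates in $[-2,2]$. To find one, start from any basis in the list. While some row has a coordinate of larger modulus, swap that row in for the corresponding basis vector. Each swap more than doubles the volume, so this ends. Such a basis is a *barycentric spanner* (Awerbuch & Kleinberg 2004).

Choose a spanner of the rows of $H$, and renumber it $H_1,\dots,H_r$. Our skylines will use only these $r$ columns and will leave none of them empty. Let $J$ hold the coordinates of the rows of $H$ in the spanner, placed on level $0$. If $r=m$, then $JE_t=\varepsilon_{t+1}$, and so $\Sigma_{\rm adj}=0$.

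By Lemma 1, it remains to express each $H_jA^{\nu_j}$ as a short combination of the rows of the skyline.

**Theorem 1 for $s<3n$** Take the skyline of Proposition 1, and raise each of its empty columns to height $1$. At most $r-1$ columns are empty, so the dimension is at most $n+r-1$. All heights are at most $n$, so the size is at most
$$\sqrt{n+1}\,e^{11n}\rho^{2n}\le e^{12n}\rho^{2n}\le\rho^{2n}\exp(36n^2/s).$$

**Theorem 1 for $3n\le s\le n^2$** Let $k=\lfloor s/(3n)\rfloor$, so that $k\ge s/(6n)$. Choose a spanner of the rows $H_jA^c$ with $j\le r$ and $0\le c<k$. Apply Proposition 1 to this spanner and the matrix $A^k$.

A box at level $a$ in the column of $H_jA^c$ corresponds to the original box $(j,c+ka)$. We thus obtain a set $\mathcal I$ of at most $n$ original boxes whose rows are a basis of $\mathcal R$. In this basis, every $H_jA^a$ with $a<2kn$ has coordinates of modulus at most
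$$\Lambda=2n\,e^{11n}\rho^{2kn}.$$

A column of height $h$ in the skyline for $A^k$ lies within the lowest $kh$ boxes of an original column. Hence $\mathcal I$ is contained in a skyline of at most $kn$ boxes. Raise the empty columns among its first $r$ to height $1$. The result has at most $2kn$ boxes, and its heights are at most $kn$.

Now perform $kn$ greedy steps. Each step adds a box to the column $j\le r$ for which $\sqrt{1+\|g_j\|^2}$ is largest, where $g_j$ is again the shortest solution of $g_jM=H_jA^{\nu_j}$. Every skyline encountered has at most $3kn\le s$ boxes, all at levels below $2kn$.

Write the rows of $M$ in the basis $\mathcal I$, and consider $\det(M^\top M)^{1/2}$. It starts at a value of at least $1$, and each step multiplies it by $\max_j\sqrt{1+\|g_j\|^2}$. By Hadamard's inequality, it ends at a value of at most
$$(\sqrt s\,\Lambda)^n\le\big(e^{13n}\rho^{2kn}\big)^n.$$
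So at one of the $kn$ steps,
$$\max_j\sqrt{1+\|g_j\|^2}\le e^{13n/k}\rho^{2n}\le\rho^{2n}\exp(78n^2/s).$$
Use the skyline from just before that step, with the $g_j$ as the top rows of $G$. The copy rows contribute only $\sqrt2$ to the size. ∎

**Theorem 2** We fix the heights one column at a time. Suppose that $k$ of the $r$ columns remain, and put $T=n-k+1$. Apply Proposition 1 to the $k$ remaining rows $H_i$.

The resulting skyline has at most $k-1$ boxes at levels $T$ and above. Indeed, it has at most $n$ boxes, and any column that reaches level $T$ has $T$ boxes below that level. Therefore some nonzero combination $\sum_ic_iH_iA^T$ of the $k$ remaining columns has zero coordinates at all those boxes. Scale it so that $c_j=1=\max_i|c_i|$ for some $j$. Then
$$H_jA^T=-\sum_{i\ne j}c_iH_iA^T+\sum_{(i,a):\,a<T}c_{i,a}H_iA^a,$$
where $i$ ranges over remaining columns. At most $n$ of the $c_{i,a}$ are nonzero, and $|c_{i,a}|\le k\,e^{11n}\rho^{2n}$.

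Set $\nu_j=T$, use this identity as the top row of column $j$, and remove $j$ from the remaining columns. The other remaining columns will receive heights greater than $T$. So every box on the right side belongs to the final skyline, and none lies above level $\nu_j$. Lemma 1 gives a PLG obeying both rules. Its dimension is $\sum_{k=1}^r(n-k+1)=s^*$, and its size is at most $\sqrt{2n^3}\,e^{11n}\rho^{2n}\le e^{12n}\rho^{2n}$. ∎

**Running Time** For rational input, every squared score is a rational number with polynomially many bits. Each move multiplies it by more than $1+1/(2n)$, so the search makes polynomially many moves. The same reasoning applies to the spanner swaps. The remaining steps are linear algebra on matrices of polynomial dimension and bit length.

**The Role of the Two Rules** Suppose that the zeros in $C_\eta$ and $\Sigma_\eta$ are not required. Then $C_\eta=-\Phi G^\top$ and $\Sigma_\eta=\Phi+MQM^\top+G\Phi G^\top$ satisfy (4) for any $J$. For systems without actions, the skyline of Proposition 1 then gives correct states and predictions with dimension at most $n$ and size at most $e^{12n}\rho^{2n}$, although $J$ may now be exponentially large too.

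Suppose instead that only the causality rule is dropped. Then Lemma 1 extends the upper bound of Theorem 1 to systems with actions. The total effect of each action remains causal, because it equals the effect in the LDS.

## 4 Lower Bounds

A single family of systems proves all of our lower bounds. We first record a scalar estimate, a form of the bounds of Borwein, Erdélyi, & Kós (1999).

**Lemma 4.** *If $q$ is monic of degree $T$ and is divisible by $(z-\rho)^n$, where $\rho\ge1$, then $\|q\|\ge\rho^{n/2}\exp\big(n^2/(2T+1)\big)$.*

*Proof.* On the unit circle, $|z-\rho|^2=(\rho-1)^2+\rho|z-1|^2\ge\rho|z-1|^2$. By Parseval's identity, replacing the factor $(z-\rho)^n$ with $(z-1)^n$ reduces the claim to $\rho=1$.

In that case $\sum_aq_aa^k=0$ for $0\le k<n$. So $q$ expresses the row $(1,T,\dots,T^{n-1})$ in terms of the corresponding rows for $0,\dots,T-1$. The rank-one update formula gives $\|q\|^2\ge\Delta(T+1)/\Delta(T)$, where $\Delta(T)$ is the Gram determinant of $1,x,\dots,x^{n-1}$ on $\{0,\dots,T-1\}$.

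This determinant is the product of the squared norms of the monic discrete Chebyshev polynomials of degrees $k<n$. The $k$th squared norm is $\prod_{i=-k}^k(T+i)$ times a constant independent of $T$ (Szegő 1975, §2.8). Hence
$$\|q\|^2\ge\prod_{k=0}^{n-1}\frac{T+k+1}{T-k}\ge\exp\sum_{k=0}^{n-1}\frac{2k+1}{T+1/2}=\exp\frac{2n^2}{2T+1},$$
where we used $\log\frac{1+x}{1-x}\ge2x$. ∎

**The Systems** Let $N$ be the $n\times n$ matrix with ones just above the diagonal and zeros elsewhere. For $\theta>0$, let $A=\rho I+\theta N$. Take $H_j=e_j^\top$ for $j\le r$ and $H_j=0$ for $j>r$. Put $x_1^-=e_n$, $P_1^-=Q=0$ and $R=I$. When actions are present, put $B=H^\top$.

Suppose that, for every $\theta$, this system has an equivalent PLG of dimension at most $s$ and size at most $\kappa$. Choose a sequence $\theta\to\infty$ along which the skyline is constant and $G$ converges.

**No Empty Columns** Under zero actions, the correct state is $\mu_t=MA^te_n$ and $\Sigma_t=I$, and the correct predictive variance is $V_t=I$. Since $\mu_{t+1}$ does not depend on $y_{t+1}$, equation (2) forces $f_t=0$. The vectors $A^te_n$ span $\mathbb R^n$, so $GM=MA$ and $JM=H$.

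By the copy rule, the row of $f_t$ for a box $(j,a)$ that is not a top is the transpose of column $(j,a+1)$ of $J$. Thus $J$ is supported on level $0$. As $H_1,\dots,H_r$ are independent and $JM=H$, we get $\nu_j\ge1$ for all $j\le r$.

**The First Column** Fix $j\le r$. The top row of column $j$ gives a relation $\sum_{i\le r}H_ip_i(A)=0$, in which $p_j$ is monic of degree $\nu_j$, all degrees are at most $s$, and $\sum_i\|p_i\|^2\le\kappa^2$.

Now $H_i=e_1^\top\big((A-\rho I)/\theta\big)^{i-1}$, and $e_1^\top f(A)=0$ exactly when $(z-\rho)^n$ divides $f$. Therefore
$$(z-\rho)^n\quad\text{divides}\quad\sum_{i\le r}\theta^{\,j-i}(z-\rho)^{i-1}p_i(z).\tag{8}$$
Take $j=1$ and let $\theta\to\infty$. The limit of $p_1$ is monic of degree $\nu_1$, has norm at most $\kappa$, and is divisible by $(z-\rho)^n$. By Lemma 4,
$$\nu_1\ge n,\qquad\kappa\ge\rho^{n/2}\exp\frac{n^2}{2\nu_1+1}.\tag{9}$$
It follows that $s\ge n+r-1$. Since $\nu_1\le s$, this also proves the lower bound in Theorem 1. ∎

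**The Other Columns, with Actions** Comparing the coefficients of $u_{t+i}$ in the mean of (1) gives $\Gamma_i=D_{i-1}-GD_i$. Let $g$ be the top row of column $j\le r$. The causality rule then says that $gD_i=0$ for all $i>\nu_j$.

The first $r$ rows of $HB$ are independent, and the later rows of $H$ are zero. Descending induction on the level therefore shows that $g$ vanishes above level $\nu_j$ in the first $r$ columns. So every $p_i$ in (8) has degree at most $\nu_j$.

Suppose that $\nu_j+j-1<n$, and expand the sum in (8) in powers of $z-\rho$. The coefficient of $(z-\rho)^{\nu_j+j-1}$ must be zero. The terms with $i<j$ have too low a degree to contribute to it. The term $i=j$ contributes $1$, and the terms with $i>j$ contribute $O(1/\theta)$. This is impossible for large $\theta$.

Hence $\nu_j\ge n-j+1$ for every $j\le r$, and so $s\ge s^*$. If $s=s^*$, then $\nu_1=n$, and (9) gives $\kappa\ge\rho^{n/2}e^{n/3}$. This completes the proof of Theorem 2. ∎

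## 5 Related Work

Apart from the PLG papers already discussed, two areas of research bear on these results.

In control theory, a skyline whose rows form a basis is called a *nice selection*, and the resulting coordinates form an overlapping parametrization (Luenberger 1967; Glover & Willems 1974). Van Overbeek & Ljung (1982) change the selection when its conditioning deteriorates. Wertz, Gevers, & Hannan (1982) compare selections through the Fisher information and analyze heuristics for choosing one. Choosing a selection by its conditioning is therefore an old idea, and maximizing volume is a standard way to bound coordinates (Goreinov & Tyrtyshnikov 2001; Awerbuch & Kleinberg 2004). The usual exchange argument does not apply directly here, because most exchanges destroy a skyline. The products $v_j^+v_j^-$ in our substitute resemble the terms of the Toda equations for Hermite–Padé determinants (Doliwa 2023), though we use none of those identities.

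In learning theory, autoregressive predictors are built from a polynomial that annihilates $A$, and their guarantees depend on its coefficients (Hazan et al. 2018). Simchowitz, Boczar, & Recht (2019) use observations spaced several steps apart, as our passage to $A^k$ does. For a single output, the trade-off between degree and coefficients is classical: Borwein, Erdélyi, & Kós (1999) give essentially sharp bounds for polynomials with a multiple zero at $1$. Applying a scalar solution to each of $r$ columns multiplies the dimension by $r$, and yields only $\exp O(rn^2/s)$ for $\rho=1$ and $rn\le s\le rn^2$. Theorem 1 removes the factor $r$ and reaches down to dimension $n+r-1$. We know of no earlier determination of this trade-off for vector observations, or of either threshold.

## 6 Conclusion

We have given a quantitative form of the equivalence between LDSs and PLGs. Without actions, a uniform bound on the trend becomes possible at dimension $n+r-1$. From there to $n^2$, the optimal bound is $\exp\Theta(n^2/s+n\log\rho)$. With vector-valued actions, the causality rule moves the threshold to $rn-r(r-1)/2$.

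Several questions remain. We have not optimized the constants in the exponents. With actions, we have determined the order of the optimal exponent only at the threshold, and our lower bound uses an action vector of length at least $r$. Finally, systems whose spectral radius is bounded away from $1$ from below may admit a better trade-off.
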